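# Bayesian Tensor Regression Can Be Compressed to Its Information Gain

Claude

*Autonomous unpublished manuscript*

### Abstract

Compressed Bayesian tensor regression fits a low-rank coefficient to a random projection of the covariate tensor. We determine how large the projection must be for this procedure to match the uncompressed one. Let $k_m$ be one plus the information that the uncompressed posterior gains about the $m$th factor matrix, given the other parameters. For fixed order and rank, Gaussian projection of mode $m$ to size $q_m\ge Ck_m$ lowers the log marginal likelihood by $O(1+\sum_m k_m^2/q_m)$. This holds for every data set and every likelihood, whatever the original dimensions, and both the threshold and the loss are sharp. Posterior contraction rates therefore transfer to the compressed model. For every covariate distribution, we also identify the smallest adequate projection up to a logarithm. Tensor-wise projection, in contrast, can lose a power of the sample size under every prior. The main tool is geometric: for any subset of the sphere with measure $e^{-k}$, a random subspace of dimension $O(k)$ meets it in a section of measure $e^{-O(k)}$.

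**Keywords:** marginal likelihood, PARAFAC prior, posterior contraction, random projection, random sections of the sphere

## 1 Introduction

Random projection makes Bayesian regression feasible when the number of covariates is very large (Guhaniyogi & Dunson 2015). Casarin, Craiu & Wang (2025) combine it with the low-rank PARAFAC prior of Bayesian tensor regression (BTR; Guhaniyogi et al. 2017). In their experiments the compressed model (CBTR) can predict as well as the uncompressed one, and projecting modes separately works better than projecting the whole tensor. Their theory concerns distance preservation and consistency. It leaves open when CBTR is as good as BTR, how far each mode can be compressed, and why the type of projection matters.

Much is known about norm preservation by tensor-structured projections (Rakhshan & Rabusseau 2020, Iwen et al. 2021, Beretta & Musco 2026). However, norm preservation does not control the loss in a regression (Mazumder 2026). For an unconstrained linear coefficient, a dense projection acts like a ridge penalty (Dereziński et al. 2020, LeJeune et al. 2024). Hu et al. (2026) and Seth et al. (2026) treat two-mode projections of a separable second-moment matrix. These results rest on explicit quadratic formulas, which a PARAFAC model does not have.

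The underlying question is whether a random subspace meets the nonconvex set of good factor matrices. The same question arises when neural networks are trained in random subspaces (Li et al. 2018, Larsen et al. 2022). Gordon's (1988) theorem shows when a subspace misses a set, and its converse is known for convex cones (Amelunxen et al. 2014).

For arbitrary sets, the closest work is Klartag & Regev (2011), which builds on Raz (1999). They show that a random $q$-dimensional subspace nearly preserves the measure of every subset of the sphere of measure at least $C\exp(-cq^{1/3})$. For measure $e^{-k}$, their method gives this conclusion with constant probability once $q\gtrsim k^2$, and spherical caps show that $k^2$ is needed. We show that a weaker conclusion, which is the one Bayesian inference requires, persists down to $q\asymp k$.

This paper i) proves that sampling theorem, with the optimal threshold and loss; ii) compares the CBTR and BTR posteriors without assumptions on the data; iii) transfers contraction rates from BTR to CBTR; iv) determines the smallest adequate projection for every design, up to a logarithm; and v) proves a polynomial separation between mode-wise and tensor-wise projection.

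Section 2 gives the model and the sampling theorem. Section 3 compares the two posteriors, and Section 4 treats consistency. Section 5 compares the types of projection, and Section 6 concludes. Proofs are in the Appendices.

## 2 The Compressed and Uncompressed Models

### 2.1 Preliminaries

For matrices $\Gamma_m\in\mathbb R^{p_m\times D}$ with columns $\Gamma_m^{(i)}$, write
$$[\![\Gamma_1,\dots,\Gamma_N]\!]=\sum_{i=1}^D\Gamma_1^{(i)}\circ\dots\circ\Gamma_N^{(i)}.$$
The BTR model is
$$y_j=\mu+\langle\theta,\mathcal X_j\rangle+\sigma\varepsilon_j,\qquad \theta=[\![\Gamma_1,\dots,\Gamma_N]\!],\qquad \varepsilon_j\overset{iid}\sim\mathcal N(0,1).\tag{1}$$

A *Gaussian matrix* has independent standard normal entries. A *frame* is a matrix with orthonormal columns. We write $\gamma$ for standard Gaussian measure, $\rho$ for the uniform probability on a unit sphere, and $\|\cdot\|$ for the operator norm. All sets and functions are Borel. Constants $c,C>0$ may change from line to line and, unless stated otherwise, depend only on $N$.

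### 2.2 Projections and prior distributions

A mode-wise projection replaces $\mathcal X$ by $\mathcal X\times_1H_1\cdots\times_RH_R$. The $H_m\in\mathbb R^{q_m\times p_m}$ are Gaussian matrices with $q_m\ge D$, independent of each other and of the data. Modes $R+1,\dots,N$ are preserved. Fitting factors $B_m\in\mathbb R^{q_m\times D}$ to the projected modes amounts to fitting (1) with $\Gamma_m=H_m^\top B_m$.

Let $\omega=(\mu,\sigma,T_1,\dots,T_N)$, with $T_m\in\mathbb R^{D\times D}$, have any prior. We compare two priors on the factors.

- **BTR.** $\Gamma_m=G_mT_m$, where the $G_m$ are Gaussian matrices, independent of each other and of $\omega$. Let $\Pi$ be the law of $(G_1,\dots,G_N,\omega)$.
- **CBTR.** For $m\le R$, $B_m=U_mT_m$, where the $U_m$ are independent uniform $q_m\times D$ frames. Thus $G_m$ is replaced by $H_m^\top U_m$. Let $\Pi_H$ be the resulting law of $(G_1,\dots,G_N,\omega)$ given $H=(H_1,\dots,H_R)$.

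Diagonal $T_m$ give the BTR prior with Gaussian margins and global and component-specific scales. Gaussian margins in the compressed model are also covered, by including the square root of a Wishart matrix in $T_m$. Entrywise local scales are not of this form; they are treated in Theorem 5.

For a fixed frame $U_m$, the matrix $H_m^\top U_m$ is Gaussian. Hence
$$\mathbb E_H\Pi_H=\Pi.\tag{2}$$
Our concern is a single draw of $H$, for which $\Pi_H$ is singular with respect to $\Pi$ as soon as some $q_m<p_m$.

### 2.3 Concentration of random sections

**Theorem 1** (Sampling at the linear threshold). *There is an absolute constant $C_0$ with the following property. Let $k\ge1$ and $q\ge C_0k$, and define $Y$ in either of two ways.*

*(a) Let $F:S^{p-1}\to[0,e^k]$ have mean one, with $p\ge q$. Let $Y$ be the mean of $F$ over the unit sphere of a uniformly random $q$-dimensional subspace.*

*(b) Let $F:\mathbb R^p\to[0,e^k]$ satisfy $\int F\,d\gamma=1$. Let $Y=\int_{S^{q-1}}F(H^\top b)\,\rho(db)$, where $H$ is a $q\times p$ Gaussian matrix.*

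*Then, for $0<t\le k$,*
$$\mathbb P\Big(|\log Y|>t+\frac{C_0k^2}{q}\Big)\le\frac{C_0k^2}{q\,t^2}.\tag{3}$$

In particular, a random subspace of dimension $q\ge C_0k$ meets any given set of measure at least $e^{-k}$ with probability at least $1-C_0/q$. No convexity or smoothness is assumed, and $p$ plays no role.

Following Klartag & Regev (2011), the proof removes one dimension at a time, and its variance estimate is essentially theirs. Iterating their tail bound for one hyperplane would reach $q\asymp k\log k$. At $q\asymp k$, that bound allows each step a constant probability of losing all the mass. The new ingredient, Lemma 2, rules this out.

## 3 Posterior Approximation

### 3.1 Comparison with the uncompressed posterior

Fix the data $y$ and any likelihood $\mathcal L(G_1,\dots,G_N,\omega)\ge0$, not necessarily that of (1). The marginal likelihoods are
$$Z=\int\mathcal L\,d\Pi\in(0,\infty),\qquad Z_H=\int\mathcal L\,d\Pi_H.$$
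Define the *information gain of mode $m$* as
$$I_m=\mathbb E_{\Pi(\cdot\mid y)}\,\mathrm{KL}\big(\Pi(G_m\in\cdot\mid G_{-m},\omega,y)\,\big\|\,\gamma\big).$$
By the chain rule, $I_m\le \mathrm{KL}(\Pi(\cdot\mid y)\,\|\,\Pi)$.

In model (1), the response is linear in $\operatorname{vec}G_m$ given the other parameters, with some design matrix $X_m$. The full conditional is Gaussian, with mean $a_m$, say. The formula for the divergence between Gaussians gives
$$I_m\le\tfrac12\,\mathbb E_{\Pi(\cdot\mid y)}\big[\log\det(I+\sigma^{-2}X_m^\top X_m)+|a_m|^2\big].$$
Thus $I_m$ is an effective number of parameters for the Gibbs update of mode $m$. It can be far smaller than $p_m$.

**Theorem 2** (Compression to the information gain). *Put $k_m=1+I_m$ and $v=\sum_{m\le R}Dk_m^2/q_m$.*

*(a) Let $0<\delta<1$, and suppose $q_m\ge CD(k_m+1/\delta)$ for $m\le R$. Then the event*
$$\mathcal G=\{Z_H\ge e^{-\ell}Z\},\qquad \ell=C\big(1+v+\sqrt{v/\delta}\big),$$
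*has probability at least $1-\delta$.*

*(b) Under the same conditions, every set $V$ satisfies*
$$\mathbb E_H[\Pi_H(V\mid y)\mathbf 1_{\mathcal G}]\le e^{\ell}\,\Pi(V\mid y).$$

*(c) As $v\to0$ with $N$ fixed, uniformly over everything else,*
$$\mathbb E_H|Z_H/Z-1|\to0,\qquad \sup_V\mathbb E_H\big|\Pi_H(V\mid y)-\Pi(V\mid y)\big|\to0.$$

When $Z_H=0$, the compressed posterior may be defined arbitrarily. In the direction opposite to (a), identity (2) gives $Z_H\le Z/\delta$ with probability at least $1-\delta$.

There are thus two regimes. When $q_m\gg Dk_m$, the loss in log evidence is, up to an additive constant, a vanishing fraction of the information gained. When $q_m\gg Dk_m^2$, a single projection reproduces any given posterior probability.

Taking the likelihood to be an indicator gives the form used for consistency.

**Corollary 1** (Prior mass survives compression). *If $k\ge C$, $\Pi(K)\ge e^{-k}$ and $q_m\ge CDk$ for $m\le R$, then $\Pi_H(K)\ge e^{-2k}$ with probability at least $1-1/k$.*

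### 3.2 Sharpness

**Proposition 1.** *Take $N=D=p_1=1$ and $k\ge4$.*

*(a) There is a likelihood with $I_1\le k$ such that, for every $q\le k$, $Z_H=0$ with probability at least $1/2$.*

*(b) There is a likelihood with $I_1=k$ such that, for every $q\ge k$, $Z_H\le2e^{-ck^2/q}Z$ with probability at least $1/2$.*

## 4 Posterior Consistency

### 4.1 Notation and background

Let $(\mathcal X_j,y_j)$ be i.i.d. with density $f_0$, and let $h$ be Hellinger distance. The dimensions, rank and priors may depend on $n$. For $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$, put
$$K_n=\{f:\ \mathbb E_{f_0}\log(f_0/f)\le\epsilon_n^2,\ \ \mathbb E_{f_0}\log^2(f_0/f)\le\epsilon_n^2\}.$$

We use Theorem 2.1 of Ghosal et al. (2000). Suppose that sets $\mathcal P_n$ have $\epsilon_n$-packing number at most $e^{n\epsilon_n^2}$. Suppose also that, for a constant $a>0$, the prior gives mass at least $e^{-an\epsilon_n^2}$ to $K_n$ and at most $e^{-(a+4)n\epsilon_n^2}$ to $\mathcal P_n^c$. Then, for a large enough constant $M$, the posterior probability of $\{h(f,f_0)\ge M\epsilon_n\}$ tends to zero in probability.

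### 4.2 Posterior results

**Theorem 3** (Transfer of contraction rates). *Suppose that $\mathcal P_n$ satisfies the packing bound above and that the uncompressed prior satisfies*
$$\Pi(K_n)\ge e^{-n\epsilon_n^2},\qquad \Pi(\mathcal P_n^c)\le e^{-7n\epsilon_n^2}.$$
*If $q_m\ge CDn\epsilon_n^2$ for $m\le R$, then, for a constant $M$,*
$$\Pi_H\big(h(f,f_0)\ge M\epsilon_n\mid (\mathcal X_j,y_j)_{j\le n}\big)\to0$$
*in probability over the data and the projection.*

The next result shows that prior mass is the right quantity for each individual problem, not just in the worst case.

Let $\Sigma=\mathbb E[\operatorname{vec}\mathcal X\operatorname{vec}\mathcal X^\top]$ be arbitrary, and let $\|\theta\|_\Sigma^2=\mathbb E\langle\theta,\mathcal X\rangle^2$. Fix any tensor $\theta_0$ and a bound $M$ on the factors. Project every mode to size $q$. The approximation error of the compressed model is
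$$e(H)=\min_{\|B_m\|\le M}\big\|[\![H_1^\top B_1,\dots,H_N^\top B_N]\!]-\theta_0\big\|_\Sigma.$$
The small-ball exponent of the best-scaled uncompressed prior is
$$\varphi(\epsilon)=\inf_{\|T_m\|\le M}-\log\mathbb P\big(\|[\![G_1T_1,\dots,G_NT_N]\!]-\theta_0\|_\Sigma\le\epsilon\big).$$

**Theorem 4** (The smallest adequate projection).

*(a) If $k\ge C+\varphi(\epsilon)$ and $q\ge CDk$, then $e(H)\le\epsilon$ with probability at least $1-1/k$.*

*(b) Suppose that, with probability at least $1/2$, one of $L$ independent projections has $e(H)\le\epsilon$. Then*
$$\varphi(2\epsilon)\le\log(4L)+NDq\,\log\Big(1+\frac{CDM^N(q\log 4L)^{N/2}\sqrt{\operatorname{tr}\Sigma}}{\epsilon}\Big).$$

For fixed order and rank, the size needed for accuracy $\epsilon$ therefore lies between $\varphi(2\epsilon)$ divided by a logarithm and a constant multiple of $1+\varphi(\epsilon)$. Choosing among $L$ projections adds only about $\log L$ to the available budget.

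## 5 An Illustration: Mode-wise versus Tensor-wise Projection

A tensor-wise projection applies one Gaussian matrix to $\operatorname{vec}\mathcal X$ and reshapes the result. We compare the two types on covariates whose spectrum decays like that of a smooth random field.

Fix $N\ge2$, $D\ge1$ and $\alpha>N$, and let $p_m\ge n^{1/(\alpha+1)}$. Let $\mathcal X$ have independent centred Gaussian entries. Entry $(j_1,\dots,j_N)$ has variance $2^{-\alpha l}$ if it lies in *level* $l$, meaning $2^{l-1}<\max_mj_m\le2^l$. By rotation invariance, any product orthonormal basis would serve equally well.

Take $\mu=0$ and $\sigma=1$ as known. Let $\Theta$ be the set of sums of $D$ outer products of vectors of length at most one. If $\hat f_j$ is the predictive density after $j$ observations, define the average predictive risk, given the projection, by
$$\mathcal R_n(\theta_0)=\frac1n\sum_{j=1}^n\mathbb E\log\frac{f_0(y_j\mid\mathcal X_j)}{\hat f_{j-1}(y_j\mid\mathcal X_j)}.$$

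**Theorem 5.** *The following hold as $n\to\infty$, with constants independent of $n$ and the $p_m$.*

*(a) Use a mode-wise projection with all $q_m=\lceil Cn^{1/(\alpha+1)}\log n\rceil$ and the hierarchical PARAFAC prior of Casarin et al. (2025), with fixed hyperparameters. For each $\theta_0\in\Theta$, with probability tending to one,*
$$\mathcal R_n(\theta_0)\le C'n^{-\alpha/(\alpha+1)}\log^2n.$$

*(b) Every procedure, compressed or not, has $\sup_\Theta\mathcal R_n\ge cn^{-\alpha/(\alpha+1)}$.*

*(c) There is a rank-one $\theta_0\in\Theta$ with the following property. Use tensor-wise projections of any output shape, with any prior that does not depend on them, and average over any number of independent projections. With probability tending to one,*
$$\mathcal R_n(\theta_0)\ge cn^{-\alpha/(\alpha+N)}.$$

Mode-wise CBTR thus attains the minimax rate up to logarithms, with an exponent that does not depend on the order. Tensor-wise CBTR suffers the curse of dimensionality even for a rank-one coefficient.

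## 6 Conclusion

The results give three guidelines.

1. Project modes separately, since tensor-wise projection discards the benefit of low rank.
2. Size each mode by its information gain. If this is comparable to $p_m$, the theory offers no saving and the mode should be preserved.
3. Prefer enlarging a projection to choosing among many small ones.

Several questions remain. Our projections are Gaussian, so the sparse projections used by Casarin et al. (2025) are not covered. We do not know whether the factor $D$ in the required size is necessary. Finally, the theorems concern exact posteriors and do not address the mixing of a Gibbs sampler.

## Appendix A. Proof of Theorem 1

All constants in this appendix are absolute.

### A.1 One hyperplane

Let $F:S^{d-1}\to[0,e^\kappa]$ have mean one. Assume $1\le\kappa\le c_0d$ for a small constant $c_0$, so that $d$ is large. Let $X,X'$ be independent with density $F$, and put $M=\mathbb EXX^\top$. Let $g\sim\mathcal N(0,I_d)$, and let $Y$ be the mean of $F$ over the unit sphere of $g^\perp$. Then $\mathbb EY=1$.

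For any $u\ge0$, Jensen's inequality and the bound on $F$ give
$$\mathbb Eu(X)\le(\mathbb Eu(X)^\kappa)^{1/\kappa}\le e\|u\|_{L^\kappa(\rho)}.\tag{4}$$
If $u$ is homogeneous of degree two and $r\ge1$, then $\|u\|_{L^r(\rho)}\le\|u(g)\|_{L^r}/d$, because $|g|$ and $g/|g|$ are independent. Standard moment bounds for Gaussian quadratic forms therefore give
$$\big\||x_W|^2\big\|_{L^r(\rho)}\le\frac{C(\dim W+r)}d,\qquad \|x^\top Ax\|_{L^r(\rho)}\le\frac{Cr\|A\|_F}d.\tag{5}$$
Here $x_W$ is the projection of $x$ on a subspace $W$, and $A$ is symmetric with trace zero.

**Lemma 1.** $\operatorname{Var}Y\le C\kappa^2/d^2$.

*Proof.* Two independent uniform points on a common random equator have a rotation-invariant joint law. Their inner product $s$ has density proportional to $(1-s^2)^{(d-4)/2}$. For independent points on the whole sphere, the exponent is $(d-3)/2$. Hence, with $\psi(s)=(1-s^2)^{-1/2}$,
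$$\mathbb EY^2=\frac{\mathbb E\psi(\langle X,X'\rangle)}{\iint\psi(\langle x,x'\rangle)\,d\rho\,d\rho}.$$
The series of $\psi$ in powers of $s^2$ has positive decreasing coefficients, so
$$1+s^2/2\le\psi(s)\le1+s^2/2+s^4\psi(s).$$
The denominator is thus at least $1+1/(2d)$. Since $\mathbb E\langle X,X'\rangle^2=1/d+\|M-I/d\|_F^2$, we obtain
$$\operatorname{Var}Y\le\tfrac12\|M-I/d\|_F^2+\mathbb E\big[\langle X,X'\rangle^4\psi(\langle X,X'\rangle)\big].$$

Testing $M$ against symmetric matrices of trace zero in (4) and (5) gives $\|M-I/d\|_F\le C\kappa/d$.

For the second term, condition on $X'$ and apply (4) and Hölder's inequality. The result is at most $e\|x_1^2\|_{L^{4\kappa}}^2\|\psi(x_1)\|_{L^{2\kappa}}$. The squared norm is at most $C\kappa^2/d^2$ by (5). The last factor is bounded because
$$\int\psi(x_1)^{2\kappa}d\rho=\frac{\mathrm B(\frac12,\frac{d-1}2-\kappa)}{\mathrm B(\frac12,\frac{d-1}2)}\le C.\qquad\blacksquare$$

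**Lemma 2** (Lower tail). *For $d^{-1/5}\le u\le1/144$,*
$$\mathbb P(Y<u)\le C(\kappa/d)^2u^{15}+Cd^{-3}.$$

The idea is that $Y$ is proportional to the density of $\langle X,g\rangle$ at zero. After conditioning on a few coordinates of $g$, this density is close to a Gaussian mixture. This is a conditional and local version of Sudakov's (1978) theorem on typical marginals.

*Proof.* We may assume that $F$ is continuous. Indeed, spherical convolution preserves the hypotheses, and convergence of $F$ in $L^1$ implies convergence of $Y$ in $L^1$.

For fixed $g$, the variable $\langle X,g\rangle$ has a continuous density $\pi_g$ with
$$\pi_g(0)=\frac{a_dY}{|g|},\qquad a_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{\frac d{2\pi}}.$$
So $Y\ge\pi_g(0)$ outside an event of probability $e^{-cd}$. Let $\chi_g(s)=\mathbb E_Xe^{is\langle X,g\rangle}$.

*Step 1: few directions have large second moment.* By (4) and (5), every subspace $W$ satisfies $\mathbb E|X_W|^2\le C_1(\dim W+\kappa)/d$. Let $W$ be spanned by the eigenvectors of $M$ with eigenvalue above $2C_1/d$. Comparing the two bounds gives $\dim W\le\kappa$. Hence $S=\mathbb EX_WX_W^\top$ satisfies
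$$\operatorname{tr}S\le2C_1\kappa/d\le1/8.\tag{6}$$
Put $X_\perp=X-X_W$ and $Q=g^\top Sg$.

*Step 2: averaging over the other directions.* Define
$$\bar\chi_g(s)=\mathbb E[\chi_g(s)\mid g_W]=\mathbb E_X\exp\big(is\langle X_W,g\rangle-s^2|X_\perp|^2/2\big).$$
Since $F$ is bounded and $\dim W^\perp\ge2$, we have $\mathbb E|X_\perp|^{-1}<\infty$. So $\bar\chi_g$ is integrable, and
$$\frac1{2\pi}\int\bar\chi_g(s)\,ds=\mathbb E_X\frac{\exp\big(-\langle X_W,g\rangle^2/(2|X_\perp|^2)\big)}{\sqrt{2\pi}\,|X_\perp|}\ge\frac16e^{-4Q}.\tag{7}$$
For the inequality, Markov's inequality and (6) show that, with probability at least $1/2$ over $X$, both $|X_\perp|^2\ge1/2$ and $\langle X_W,g\rangle^2\le4Q$.

*Step 3: low frequencies.* For a unit vector $w\perp W$,
$$|\partial_w\chi_g(s)|\le|s|\,\mathbb E|\langle X,w\rangle|\le|s|\sqrt{2C_1/d},$$
where the derivative is in $g$. Gaussian concentration, conditionally on $g_W$, gives $\|\chi_g(s)-\bar\chi_g(s)\|_{L^{30}}\le C|s|/\sqrt d$.

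Put $T=d^{1/10}$. By Minkowski's inequality, $\int_{|s|\le T}|\chi_g-\bar\chi_g|$ has $L^{30}$ norm at most $Cd^{-3/10}$. It therefore exceeds $d^{-1/5}$ with probability at most $Cd^{-3}$.

*Step 4: high frequencies.* A cap of Euclidean radius $r\le1$ has $\rho$-measure at most $r^{d-1}$. Taking $r=|s|^{-1/2}$, we get for $|s|>T$
$$\mathbb E|\chi_g(s)-\bar\chi_g(s)|^2\le\mathbb E|\chi_g(s)|^2=\mathbb Ee^{-s^2|X-X'|^2/2}\le e^{-|s|/2}+e^\kappa|s|^{-(d-1)/2}.$$
Take square roots and integrate, using $\kappa\le d$. This gives
$$\mathbb E\int_{|s|>T}|\chi_g-\bar\chi_g|\le 8e^{-T/4}+2e^{d/2}T^{-(d-5)/4}\le Cd^{-4}.$$
So this integral also exceeds $d^{-1/5}$ with probability at most $Cd^{-3}$.

*Step 5: conclusion.* By Fourier inversion and (7), outside an event of probability $Cd^{-3}$,
$$Y\ge\pi_g(0)\ge\tfrac16e^{-4Q}-d^{-1/5}.$$
Outside that event, $Y<u$ implies $e^{-4Q}\le12u\le\sqrt u$. This is impossible if $S=0$. Otherwise, Jensen's inequality gives $\mathbb E\exp\big(Q/(4\operatorname{tr}S)\big)\le\sqrt2$, so (6) yields
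$$\mathbb P(e^{-4Q}\le\sqrt u)\le\sqrt2\,u^{c_1d/\kappa}.$$
Choose $c_0$ so that $c_1d/\kappa\ge30$. Then $u^{c_1d/\kappa}\le u^{15}\,144^{-c_1d/(2\kappa)}\le C(\kappa/d)^2u^{15}$. $\blacksquare$

**Lemma 3.** *Put $\xi=\log\max(Y,d^{-1/5})$. Then*
$$\mathbb P(\xi\ne\log Y)\le Cd^{-3},\qquad \mathbb E\xi^2+|\mathbb E\xi|\le C\kappa^2/d^2.$$

*Proof.* The first claim is Lemma 2 at $u=d^{-1/5}$. Integrating the tail bound of Lemma 2 gives
$$\mathbb E[\xi^2;\,Y<1/144]\le C\kappa^2/d^2+Cd^{-3}\log^2d\le C\kappa^2/d^2.$$
On this event $|\xi-(Y-1)|\le\xi^2$. On its complement, both $\xi^2$ and $|\xi-(Y-1)|$ are at most $C(Y-1)^2$. Now use $\mathbb E(Y-1)=0$ and Lemma 1. $\blacksquare$

### A.2 Proof of part (a)

Choose $\mathbb R^p=E_p\supset E_{p-1}\supset\dots\supset E_q$, each a uniform hyperplane in the preceding space. Then $E_q$ is uniform. Let $Y_d$ be the mean of $F$ over the unit sphere of $E_d$, so that $Y_p=1$.

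Call step $d>q$ *active* if $Y_d\ge e^{-2k}$. At an active step, $F/Y_d\le e^{3k}$ is a density on the sphere of $E_d$. So Lemma 3 applies conditionally, with $\kappa=3k$, to
$$\xi_d=\log\max(Y_{d-1}/Y_d,\ d^{-1/5}).$$
At an inactive step put $\xi_d=0$.

The absolute conditional means of the $\xi_d$ sum to at most $Ck^2/q$, and so do their conditional variances. By the maximal inequality for square-integrable martingales, with probability at least $1-Ck^2/(qt^2)$ all partial sums satisfy
$$|\xi_p+\dots+\xi_d|\le t+Ck^2/q\le2k.$$
The last inequality holds when $C_0$ is large.

Moreover, outside an event of probability $C\sum_{d>q}d^{-3}\le Ck^2/(qt^2)$, no active step is truncated. When both properties hold, downward induction shows that every step is active and that $\log Y_{d-1}=\xi_p+\dots+\xi_d$. This proves (3).

### A.3 Proof of part (b)

Let $G$ be a $d\times p$ Gaussian matrix, and let $d\to\infty$ with $p$ and $q$ fixed. Given $G$, for $b$ uniform on $S^{d-1}$, the vector $G^\top b$ has the law of $(G^\top G/d)^{1/2}\sqrt d\,(b_1,\dots,b_p)^\top$. Since $G^\top G/d\to I$, its density converges pointwise to the standard normal density. By Scheffé's lemma,
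$$m_d=\int F(G^\top b)\,\rho(db)\to1\quad\text{in probability}.$$

On the event $m_d\ge1/2$, apply part (a), with $2k$ in place of $k$, to $b\mapsto F(G^\top b)/m_d$. Represent the random subspace by an independent uniform $d\times q$ frame $O$. Then $H=O^\top G$ is Gaussian, and the mean over the section is $Y/m_d$. Letting $d\to\infty$ and enlarging $C_0$ gives (3). $\blacksquare$

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 2

Put $F=\mathcal L/Z$ and $F_m=\int F\,\gamma(dG_m)$, so that $I_m$ is the posterior mean of $\log(F/F_m)$. Write $Z_H(V)=\int_V\mathcal L\,d\Pi_H$.

Fix a set $V$ and $0<\eta\le1/4$. Put $\kappa_m=2Nk_m/\eta$ and $r_m=\lfloor q_m/D\rfloor$. An *$m$-fibre* is obtained by fixing $z=(G_{-m},\omega)$ and letting $G_m$ vary.

*Step 1: a subset with bounded density on every fibre.* Since $x\log(1/x)\le1$, the posterior mean of $\log^+(F/F_m)$ is at most $k_m$. By Markov's inequality, the set
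$$A_0=V\cap\{F\le e^{Nk_m/\eta}F_m<\infty\text{ for all }m\le R\}$$
satisfies $\Pi(V\setminus A_0\mid y)\le\eta$.

Now cycle through $m=1,\dots,R$ indefinitely. At each turn, delete from the current set every $m$-fibre on which the integral of $F$ over that set is below $\eta F_m/N$. A fibre is emptied at most once, and $F_m$ has prior mean one. So all turns of mode $m$ together remove posterior mass at most $\eta/N$.

The decreasing limit $A$ therefore satisfies $\Pi(V\setminus A\mid y)\le2\eta$. By dominated convergence, every $m$-fibre that meets $A$ has
$$a_m(z):=\int F\mathbf 1_A\,\gamma(dG_m)\ge\eta F_m(z)/N.$$
Consequently, $F\mathbf 1_A$ vanishes on fibres with $a_m(z)=0$, and on the others
$$F\mathbf 1_A/a_m(z)\le(N/\eta)e^{Nk_m/\eta}\le e^{\kappa_m}.\tag{8}$$

*Step 2: projecting one mode at a time.* Let $S_m$ be the integral of $F\mathbf 1_A$ under the prior in which only modes $1,\dots,m$ are projected. Then $S_0=\Pi(A\mid y)$ and $S_R\le Z_H(V)/Z$. By (2), each $S_m$ is almost surely finite.

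Condition on $H_1,\dots,H_{m-1}$, and let $\nu$ be the corresponding prior law of $z$. Then $S_{m-1}=\int a_m\,d\nu$.

Generate the uniform frame $U_m$ as $O(b\otimes I_D)$, where $O$ is a uniform $q_m\times r_mD$ frame and $b$ is uniform on $S^{r_m-1}$. This gives
$$S_m=\iint a_m(z)\,Y(z,O)\,\nu(dz)\,dO,$$
where, for $a_m(z)>0$,
$$Y(z,O)=\frac1{a_m(z)}\int(F\mathbf 1_A)\big(H_m^\top O(b\otimes I_D),z\big)\,\rho(db).$$

For fixed $O$, the matrix $H_m^\top O$ consists of $r_m$ independent Gaussian $p_m\times D$ blocks. The matrix $H_m^\top O(b\otimes I_D)$ is their linear combination with weights $b$. By (8), Theorem 1(b) in $\mathbb R^{p_mD}$ applies to each $Y(z,O)$, provided $r_m\ge C_0\kappa_m$.

Apply Markov's inequality to the $a_m$-weighted fraction of pairs $(z,O)$ that violate its bound. For $0<t\le\kappa_m$, this gives
$$\mathbb P\Big(S_m<(1-\eta)\,e^{-t-C_0\kappa_m^2/r_m}S_{m-1}\Big)\le\frac{C_0\kappa_m^2}{\eta\,r_mt^2}.\tag{9}$$

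*Part (a).* Let $V$ be the whole space and $\eta=1/4$, so that $S_0\ge1/2$. In (9) take $t=\kappa_m\sqrt{4NC_0/(r_m\delta)}$. The hypothesis on $q_m$ ensures that $t\le\kappa_m$ and $r_m\ge C_0\kappa_m$. Each step fails with probability at most $\delta/N$. Multiplying the $R$ inequalities proves (a).

*Part (b).* On $\mathcal G$ we have $\Pi_H(V\mid y)\le e^\ell Z_H(V)/Z$. By (2), $\mathbb E_HZ_H(V)/Z=\Pi(V\mid y)$.

*Part (c).* Take $t=\eta$ in (9). If $v$ is small enough in terms of $\eta$ and $N$, then $r_m\ge C_0\kappa_m$, and each step gives $S_m\ge(1-3\eta)S_{m-1}$ with probability at least $1-\eta$. Hence
$$\mathbb E_H\big(\Pi(V\mid y)-Z_H(V)/Z\big)_+\le(4N+2)\eta.$$
The quantity in parentheses has mean zero, so its expected absolute value is at most twice this bound. Finally,
$$\big|\Pi_H(V\mid y)-Z_H(V)/Z\big|\le|1-Z_H/Z|.$$
Apply the preceding bound to $V$ and to the whole space, and let $\eta\to0$. $\blacksquare$

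### B.2 Proof of Corollary 1

Take $\mathcal L=\mathbf 1_K$ and $\delta=1/k$. Then $I_m\le\log(1/\Pi(K))\le k$. If $q_m\ge C'Dk$, then $v\le4Nk/C'$ and $\sqrt{v/\delta}\le2k\sqrt{N/C'}$. For large enough $C'$ and $k$, Theorem 2(a) applies with $\ell\le k$. $\blacksquare$

### B.3 Proof of Proposition 1

Here $H$ is a Gaussian vector in $\mathbb R^q$, and under $\Pi_H$ the scalar $G_1$ has the law of $|H|b_1$. Work on the event $|H|^2\le q$, which has probability at least $1/2$.

(a) Take $\mathcal L=\mathbf 1\{G_1>\sqrt k\}$. For $k\ge4$ its Gaussian mean is at least $e^{-k}$, so $I_1\le k$. If $q\le k$, then $Z_H=0$.

(b) Take $\mathcal L=\exp(\sqrt{2k}\,G_1)$, so that $Z=e^k$ and $I_1=k$. The moments of $b_1$ give
$$\frac{Z_H}Z=e^{-k}\sum_{j\ge0}\frac{(k|H|^2/q)^j}{j!}\prod_{i=0}^{j-1}\Big(1+\frac{2i}q\Big)^{-1}\le\mathbb E\prod_{i=0}^{J-1}\Big(1+\frac{2i}q\Big)^{-1},$$
where $J$ is Poisson with mean $k$. We have $\mathbb P(J<k/2)\le e^{-k/8}$. For $J\ge k/2$ and $q\ge k$, the product is at most $e^{-ck^2/q}$. $\blacksquare$

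## Appendix C. Proofs for Sections 4 and 5

### C.1 Proof of Theorem 3

By Corollary 1, $\Pi_H(K_n)\ge e^{-2n\epsilon_n^2}$ with probability tending to one. By (2) and Markov's inequality, $\Pi_H(\mathcal P_n^c)\le e^{-6n\epsilon_n^2}$ with probability tending to one. The theorem quoted in Section 4.1 applies, with $a=2$, along every sequence of projections having both properties. $\blacksquare$

### C.2 Proof of Theorem 4

(a) Choose deterministic $T_m$ for which the small-ball probability is at least $e^{-k}$. By Corollary 1, with probability at least $1-1/k$ the ball has positive $\Pi_H$-mass. It therefore contains a coefficient with factors $B_m=U_mT_m$, and $\|B_m\|\le M$.

(b) Put $\mathbf H=H_1\otimes\dots\otimes H_N$. Suppose $\|B_m\|,\|B_m'\|\le M$ and $\|B_m-B_m'\|\le\eta$. Changing one factor at a time gives
$$\big\|[\![H_1^\top B_1,\dots]\!]-[\![H_1^\top B_1',\dots]\!]\big\|_\Sigma\le\|\Sigma^{1/2}\mathbf H^\top\|_F\,NDM^{N-1}\eta.\tag{10}$$

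The variable $\|\Sigma^{1/2}\mathbf H^\top\|_F^2$ is a sum of squares of Gaussian polynomials of degree $N$, with mean $q^N\operatorname{tr}\Sigma$. By Gaussian hypercontractivity, it is at most $\Lambda^2=(Cq\log4L)^N\operatorname{tr}\Sigma$ outside an event of probability $1/(4L)$.

Take $\eta=\epsilon/(\Lambda NDM^{N-1})$. The admissible tuples $(B_m)$ have a deterministic $\eta$-net $\mathcal N$ with $|\mathcal N|\le(1+2M/\eta)^{NDq}$. By the hypothesis and (10), with probability at least $1/4$ some projection and some point of $\mathcal N$ have error at most $2\epsilon$.

For a fixed tuple, the $H_m^\top B_m$ are independent and distributed as $G_m(B_m^\top B_m)^{1/2}$. Each pair therefore succeeds with probability at most $e^{-\varphi(2\epsilon)}$. Hence $1/4\le L|\mathcal N|e^{-\varphi(2\epsilon)}$, which is the claim. $\blacksquare$

### C.3 Proof of Theorem 5

Constants here may depend on $N$, $D$, $\alpha$ and the hyperparameters.

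*Part (a).* Put $s=\lceil n^{1/(\alpha+1)}\rceil$ and $T_m=s^{-1/2}I_D$. Require the first $s$ entries of every column of $G_mT_m$ to lie within $s^{-(\alpha+1)/2}$ of those of the true factor. Since the true columns have length at most one, this event has probability at least $e^{-Cs\log s}$. On it, the error of $\theta=[\![G_1T_1,\dots,G_NT_N]\!]$ has three parts.

- On the block $\{1,\dots,s\}^N$, the squared Frobenius error is at most $Cs^{-\alpha}$, and $\|\Sigma\|\le1$.
- Outside that block, $\theta_0$ has squared $\Sigma$-norm at most $D^2s^{-\alpha}$.
- Consider the block where $j_m>s$ exactly for $m$ in a nonempty set $J$. There, the conditional mean of the squared $\Sigma$-norm of $\theta$ is at most
$$Cs^{-|J|}\sum_{j_m>s,\ m\in J}\big(\max_{m\in J}j_m\big)^{-\alpha}\le Cs^{-\alpha},$$
because $\alpha>N$.

By Markov's inequality, $\varphi(Cs^{-\alpha/2})\le Cs\log s$ with $M=1$. By Theorem 4(a), with probability tending to one there are factors $B_m^*$ with $\|B_m^*\|\le1$ and error at most $Cs^{-\alpha/2}$.

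Also $\operatorname{tr}\Sigma\le C$, so $\|\Sigma^{1/2}\mathbf H^\top\|_F^2\le Cnq^N$ with probability at least $1-1/n$. By (10), the error remains at most $Cs^{-\alpha/2}$ on a cube $K$ of side $n^{-C}$ around $B^*$.

The hierarchical prior is conditionally Gaussian, given a bounded number of shared scales and $NDq$ local scales. With probability at least $e^{-Cq}$, all scales lie in a fixed compact subset of $(0,\infty)$. The prior density is therefore at least $e^{-Cq}$ on $K$, and $K$ has prior mass $\pi(K)\ge e^{-Cq\log n}$.

By the chain rule, $n\mathcal R_n$ is the divergence from the law of the sample to its Bayesian marginal. Restricting that marginal to $K$ and applying Jensen's inequality, as in Barron (1998), gives
$$\mathcal R_n(\theta_0)\le\tfrac12\sup_K\|\theta-\theta_0\|_\Sigma^2+\frac1n\log\frac1{\pi(K)}\le Cs^{-\alpha}+\frac{Cq\log n}n.$$
This proves (a).

*A common lower bound.* Let $J$ be a set of $d$ entries in level $l$, with variance $\lambda=2^{-\alpha l}$, and suppose $24d\le n\lambda$. Consider the $2^d$ unit tensors that equal $\pm d^{-1/2}$ on $J$ and vanish elsewhere.

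For each such $\theta$ and each $i\in J$, the product $y\mathcal X_i$ has mean $\lambda\theta_i$ and variance at most $6\lambda$. By Chebyshev's inequality, its sample mean has the wrong sign with probability at most $1/4$.

Fix any procedure, and let $\mathcal A$ be the set of these tensors with $n\mathcal R_n(\theta)\le d/16$. If $\mathcal A$ is nonempty, draw $\theta$ uniformly from it. The mean of $n\mathcal R_n(\theta)$ is at least the mutual information between $\theta$ and the sample. The binary entropy of $1/4$ is below $\log2-1/8$, so Fano's inequality, applied entry by entry, gives
$$d/16\ge\log|\mathcal A|-d(\log2-1/8).$$
Therefore
$$|\mathcal A|\le2^de^{-d/16}.\tag{11}$$

*Part (b).* Let $J=\{(j,1,\dots,1):2^{l-1}<j\le2^l\}$, with $l$ maximal subject to $24d\le n\lambda$. All $2^d$ tensors have rank one, and $d/n\asymp n^{-\alpha/(\alpha+1)}$. By (11), one of them has risk above $d/(16n)$.

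*Part (c).* We use rotation invariance, in the manner of Ng (2004). Let $J$ be the whole of level $l$, with $l$ maximal subject to $24d\le n\lambda$. Then $d/n\asymp n^{-\alpha/(\alpha+N)}$. Let $\theta_0$ be a coordinate tensor in $J$, and let $H$ be the stack of all the tensor-wise projections.

Let $O$ be an orthogonal map acting only on the entries in $J$. It commutes with $\Sigma$, and the procedure sees only compressed data. So the risk at $(\theta,H)$ equals the risk at $(O\theta,HO^\top)$. Since $HO^\top$ has the law of $H$, the law of $\mathcal R_n(\theta)$ over $H$ is the same for all unit tensors supported on $J$. Averaging (11) over $H$ gives
$$\mathbb P_H\big(n\mathcal R_n(\theta_0)\le d/16\big)\le e^{-d/16}\to0.\qquad\blacksquare$$
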